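# Sharp Bregman Approximation in $C^1$ Coordinates, with Applications to Variance Stabilization and Relaxed Wasserstein

Claude

*Autonomous unpublished manuscript*

## Abstract

The convex function in a Relaxed Wasserstein divergence should ideally be matched to the Fisher information of the model. In dimension three and higher this is generally impossible, even after a smooth change of parameters. We determine what a $C^1$ change of parameters can achieve. On a convex open parameter set, every smooth nondegenerate divergence becomes a Bregman divergence up to an error $o(r^2)$ at every point and $O(r^4\log^8(1/r))$ at almost every point, where $r$ is the distance from that point. Unless the connection of the divergence is flat, neither an unbounded factor nor the exceptional set can be avoided. If only the metric is to be matched, on a compact set, the change of parameters can be taken in $W^{1+s,1}$ for all $s<1$. In dimension four and higher it cannot always be taken in $W^{2,1}$, and simple linear regression is a counterexample. We apply these results to variance stabilization and to optimal transport with smooth costs.

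## 1 Introduction

Bregman divergences are among the most tractable losses in statistics. They are convex in their first argument, and the mean is their optimal predictor (Banerjee et al., 2005). When they are used as transport costs, the transport problem reduces to the Euclidean quadratic one (Carlier and Jimenez, 2007; Guo et al., 2018). Guo et al. (2018) call the resulting quantity the *Relaxed Wasserstein* (RW) divergence. They show that a convex function $\phi$ stabilizes the limit law of $nD_\phi(\theta,\hat\theta_n)$ when its Hessian is the Fisher information. This settles the choice of $\phi$ for exponential families, and they ask how $\phi$ should be adapted to the problem in general.

For a general model, the Fisher information is not a Hessian in the given parameters, so we must also allow a change of parameters $F$. This is the classical device for stabilizing variances, which with a quadratic $\phi$ usually fails for vector parameters (Holland, 1973). Whether a general $\phi$ succeeds is the question of whether every metric is dually flat (Amari and Nagaoka, 2000). For smooth $F$, the answer is locally positive in dimension two (Amari and Armstrong, 2014; Bryant, 2024) and generically negative in higher dimensions (Amari and Armstrong, 2014). Matching the Kullback-Leibler (KL) divergence to third order is more restrictive still, since it forces the exponential connection to be flat. The general positive results that we know of increase the dimension (Lê, 2005).

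In this paper, we keep the dimension and take $F$ of class $C^1$. For every smooth divergence $c$ on a convex open set, we construct $F$ and $\phi$ such that $D_\phi(F(\theta),F(\theta'))$ has the same metric as $c$ everywhere, and

$$D_\phi(F(\theta),F(\theta'))=c(\theta,\theta')+O\big(r^4\log^8(1/r)\big),\qquad r=|\theta-\theta'|\to0,$$

for almost every $\theta$ (Theorem 3.1). Thus the entire third-order structure of $c$, including its two dual connections, is reproduced almost everywhere, however curved it is. The order four is critical. An error $O(r^4)$ forces the curvature to vanish almost everywhere on the set where it holds, and the displayed estimate can hold at every point only in the flat case (Theorem 3.5).

We next ask how regular $F$ can be if only the metric is prescribed. On any compact set, a second construction gives $F\in C^1\cap W^{1+s,1}$ for all $s<1$ simultaneously (Theorem 3.6). In every dimension $d\ge4$ this is sharp, because the Pontryagin obstruction of Amari and Armstrong persists when $DF$ merely has bounded variation (Theorem 3.8). It already occurs in simple linear regression (Example 1).

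Our proofs draw on several earlier ideas. Matching the metric with no further control is an adaptation of the method of Nash (1954) and Kuiper (1955), and is only our starting point (Lemma 2.1). Theorem 3.1 combines it with a construction of Lusin type, in the spirit of Alberti (1991), Balogh (2003) and Hajłasz and Mirra (2013). The link between the two is a convex function which gives all gluing errors the sign that Nash's method requires (Lemma 3.3). Theorem 3.6 uses the quantitative framework of Conti et al. (2012), variable length scales as in Hungerbühler and Wasem (2017), integration by parts as in Cao et al. (2025), and concentrated oscillations, familiar from fluid dynamics (Buckmaster and Vicol, 2019).

Section 2 collects the background. Section 3 proves the two existence theorems and their converses. Section 4 applies them to variance stabilization and to RW divergence, and Section 5 concludes.

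## 2 Background

### 2.1 Notations

Throughout, $\Theta\subset\mathbb R^d$ is open and convex. We write $DH$ for a Jacobian matrix, $\operatorname{sym}A=(A+A^\top)/2$, and $S[u]=S(u,\dots,u)$ for a symmetric tensor $S$. The pullback by $H$ is $H^*$, so that $H^*g=DH^\top g(H)DH$. For a positive definite matrix $h$, $|\cdot|_h$ is the induced norm on vectors, covectors or linear maps. In particular $|\xi|_h^2=\xi^\top h^{-1}\xi$ for a covector $\xi$. We write $a\lesssim b$ if $a\le Cb$, and $\varpi(r)=r\log^8(1/r)$.

### 2.2 Divergences

**Definition 2.1.** *For a strictly convex differentiable function $\phi$, the Bregman divergence is*

$$D_\phi(x,y)=\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle.$$

*For a cost $c$, let $W_c(\mathbb P,\mathbb Q)$ be the infimum of $\int c\,d\pi$ over couplings $\pi$ of $\mathbb P$ and $\mathbb Q$. The RW divergence is $W_{D_\phi}$.*

**Definition 2.2** (Eguchi, 1992). *A smooth divergence is a function $c$, smooth near the diagonal of $\Theta\times\Theta$, such that*

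$$c(\theta+u/2,\theta-u/2)=\tfrac12g(\theta)[u]-\tfrac1{12}S(\theta)[u]+O(|u|^4)\tag{1}$$

*with a positive definite metric $g$ and a symmetric cubic tensor $S$. Its connection $\Gamma$ is defined on the diagonal by $c_{l,ij}=\sum_kc_{l,k}\Gamma^k_{ij}$. Here indices before and after the comma denote derivatives in the first and second argument.*

**Remark 1.**

1. On the diagonal, $c_{l,k}=-g_{lk}$.
2. For $c(\theta,\theta')=KL(\mathbb P_\theta\|\mathbb P_{\theta'})$ in a smooth regular model, $g$ is the Fisher information and $\Gamma$ is the exponential connection.
3. For half of a squared Riemannian distance, $\Gamma$ is the Levi-Civita connection.

### 2.3 Nash's Method

It is convenient to construct $H=F^{-1}$. A *pair* on an open set $O\subset\mathbb R^d$ consists of a $C^1$ map $H:O\to\Theta$ with invertible derivative and a function $\phi\in C^2(O)$. We attach to it

$$h=H^*g,\qquad \Delta=\nabla^2\phi-h,\qquad \Pi=DH^\top g(H),$$

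and call $\Delta$ its *defect*.

**Lemma 2.1.** *There is an increasing continuous function $\omega$, depending only on $d$, with $\omega(\mu)=O(\sqrt\mu)$ as $\mu\downarrow0$ and with the following property. Let $(H,\phi)$ be a smooth pair on $O$ with $\Delta\succ0$, and let $\epsilon:O\to(0,\infty)$ be continuous. Then there is a smooth pair $(H',\phi')$ on $O$ such that*

$$|H'-H|+|\phi'-\phi|+|\nabla\phi'-\nabla\phi|<\epsilon,\qquad 0\prec\Delta'\prec\epsilon h',$$

*and $DH'=DH\,J$ with $|J^{\pm1}-I|_h\le\omega(\operatorname{tr}h^{-1}\Delta)$.*

*Proof.* We first subtract a single term $a^2\xi\otimes\xi$ from the defect, where $0\le a\in C_c^\infty(O)$ and $\xi\neq0$ is constant. Put

$$\mu=a^2|\xi|_h^2,\qquad \varrho=\frac{a|\xi|_h}{\sqrt{2+\mu}},\qquad \zeta=\frac{h^{-1}\xi}{|\xi|_h^2},\qquad \gamma(\varrho,t)=2\sum_{n\ge1}\varrho^n\cos nt .$$

Then $1+\gamma$ is the Poisson kernel, and $\gamma$ has mean zero and mean square $\mu$. Let $\gamma_1,\gamma_2$ be the periodic functions of mean zero with $\partial_t\gamma_1=\gamma$ and $\partial_t^2\gamma_2=2\gamma+\gamma^2-\mu$. With $t=\lambda\xi\cdot x$, set

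$$H'=H+\lambda^{-1}\gamma_1\,DH\zeta,\qquad \phi'=\phi+\lambda^{-2}|\xi|_h^{-2}\gamma_2 .$$

Up to errors $O(1/\lambda)$ supported in $\operatorname{supp}a$,

$$DH'=DH(I+\gamma\zeta\otimes\xi),\qquad h'=h+\frac{2\gamma+\gamma^2}{|\xi|_h^{2}}\,\xi\otimes\xi,\qquad \Delta'=\Delta-a^2\xi\otimes\xi .$$

Since $\zeta\otimes\xi$ is an $h$-orthogonal projection, $I+\gamma\zeta\otimes\xi$ and its inverse are within $2\varrho/(1-\varrho)$ of $I$ in $|\cdot|_h$.

Now take a continuous $\epsilon_1>0$ with $\epsilon_1h\prec\Delta$. Choose a sufficiently fine, locally finite partition of unity $\sum\chi_j^2=1$ whose multiplicity is bounded in terms of $d$. Freeze $\Delta-\epsilon_1h$ at one point of each support and diagonalize it. This gives a locally finite sum $\sum a_i^2\xi_i\otimes\xi_i\preceq\Delta$ within $\epsilon_1h/3$ of $\Delta-\epsilon_1h$. Subtract its terms in turn, with $\lambda_i$ so large that the first required estimate holds and $\epsilon_1h/3\prec\Delta'\prec2\epsilon_1h$.

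At each point $J$ is, up to an arbitrarily small error, a product of boundedly many factors $I+\gamma\zeta\otimes\xi$. Bounds on the earlier factors compare the current metric with $h$, and so bound the next $\mu$ by a multiple of $\operatorname{tr}h^{-1}\Delta$. Induction on the number of factors gives $\omega$. Finally $h'\succeq(1+\omega)^{-2}h$ independently of $\epsilon_1$, so a small $\epsilon_1$ gives $\Delta'\prec\epsilon h'$. $\square$

## 3 Bregman Approximation

### 3.1 Order of Approximation

**Theorem 3.1** (Approximation to almost fourth order). *Let $c$ be a smooth divergence on $\Theta$. There are a $C^1$ diffeomorphism $F:\Theta\to\Theta$ and a function $\phi\in C^2(\Theta)$ with $\nabla^2\phi\succ0$ such that*

1. *$F^*\nabla^2\phi=g$ everywhere on $\Theta$;*
2. *for almost every $\theta$, as $r\to0$,*

$$\sup_{\theta',\theta''\in B(\theta,r)}\big|D_\phi(F(\theta'),F(\theta''))-c(\theta',\theta'')\big|=O\big(r^4\log^8(1/r)\big).$$

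*The implied constant may depend on $\theta$.*

Call a point $x$ *good* for a pair if

$$\sup_{y,z\in B(x,r)}|D_\phi(y,z)-c(H(y),H(z))|=O(r^3\varpi(r)).$$

For pairs of class $C^2\times C^3$, put $T=\nabla^3\phi-H^*S$. We need three lemmas.

**Lemma 3.2.** *Suppose that near $x$ the tensors $\nabla^2H$ and $\nabla^3\phi$ have modulus of continuity $O(\varpi)$, and $\Delta\succeq0$. If $\Delta(x)=0$ and $T(x)=0$, then $x$ is good.*

*Proof.*Let $y,z\in B(x,r)$, $p=(y+z)/2$ and $u=y-z$. Taylor's formula gives

$$D_\phi(y,z)=\tfrac12\nabla^2\phi(p)[u]-\tfrac1{12}\nabla^3\phi(p)[u]+O(r^3\varpi(r)).$$

Also $H(y)-H(z)=DH(p)u+O(r^2\varpi(r))$, and the midpoint of $H(y)$ and $H(z)$ is $H(p)+O(r^2)$. By (1),

$$D_\phi(y,z)-c(H(y),H(z))=\tfrac12\Delta(p)[u]-\tfrac1{12}T(p)[u]+O(r^3\varpi(r)).$$

Since $\Delta\succeq0$ vanishes at $x$, so does $\nabla\Delta$. Hence $|\Delta(p)|\lesssim r\varpi(r)$ and $|T(p)|\lesssim\varpi(r)$. $\square$

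The second lemma provides a function that is uniformly convex on the walls of a grid and affine inside its cells. Fix a smooth even $\eta_0:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and is positive exactly on $(-2,2)$. For $0<\kappa<1/4$ put

$$\eta(t)=\sum_{n\in\mathbb Z}\eta_0\Big(\frac{t-n}\kappa\Big),\qquad N_\kappa(x)=\sum_{i=1}^d\eta(x_i)^2 .$$

**Lemma 3.3.** *There is a smooth $U_\kappa$ on $\mathbb R^d$ such that $\nabla^2U_\kappa\succeq c_d\kappa N_\kappa I$, and $\nabla^2U_\kappa=0$ wherever $N_\kappa=0$. Here $c_d>0$ depends only on $d$. Moreover, $|\nabla^jU_\kappa|\lesssim(1+|x|)^{2-j}$ for $j=0,1$, and $|\nabla^jU_\kappa|\lesssim\kappa^{1-j}$ for $j=2,3,4$.*

*Proof.* Let $m=\int_0^1\eta\in[2\kappa,4\kappa]$, and define $\Psi$ by $\Psi''=\eta/m$ and $\Psi(0)=\Psi'(0)=0$. The function $q(t)=t^2/2-\Psi(t)$ is $1$-periodic, with $|q|,|q'|\le1$. Put

$$U_\kappa=\sum_i\Psi(x_i)+\epsilon N_\kappa(x)\sum_jq(x_j),$$

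where $\epsilon$ is a small multiple of $\kappa$. For $y\in\mathbb R^d$ let $\Sigma=\sum_i\eta(x_i)y_i^2$. Since $\eta\ge0$ and $|\eta''|\lesssim\kappa^{-2}$, we have $\eta'^2\lesssim\kappa^{-2}\eta$. Therefore

$$|\nabla N_\kappa\cdot y|\lesssim\kappa^{-1}(N_\kappa\Sigma)^{1/2},\qquad |\nabla^2N_\kappa[y]|\lesssim\kappa^{-2}\Sigma,$$

and

$$\nabla^2U_\kappa[y]\ge\frac\Sigma m+\epsilon N_\kappa\Big(|y|^2-\frac\Sigma m\Big)-\frac\epsilon2N_\kappa|y|^2-C\epsilon\kappa^{-2}\Sigma\ge\frac\epsilon2N_\kappa|y|^2 .$$

The other assertions follow by differentiation. $\square$

**Lemma 3.4.** *Let $(H,\phi)$ be smooth near $x_0$, with $\Delta(x_0)\succ0$. There are arbitrarily small, mutually homothetic parallelepipeds $P$ centered at $x_0$, and perturbations of class $C^2\times C^3$ supported in the interior of $P$, with the following properties.*

1. *The $C^1\times C^1$ norm of the perturbation tends to zero as $P$ shrinks.*
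2. *There is a compact set $E\subset\operatorname{int}P$ with $|E|\ge c_d'|P|$, consisting of good points, on which the new defect vanishes.*
3. *On $P\setminus E$ the new defect satisfies $0\prec\Delta'\preceq C_d\Delta(x_0)$.*

*The positive constants $c_d'$ and $C_d$ depend only on $d$.*

*Proof.* After an affine change of $x$ we may assume that $x_0=0$ and $\Delta(0)=I$. Let

$$\ell_k=2^{-k},\qquad \kappa_k=k^{-7/6},\qquad \delta=\ell_{k_0},\qquad P=[-\delta,\delta]^d,$$

with $k_0$ large. We first perturb the pair $p^\circ=(H,\phi-|x|^2/2)$, whose defect vanishes at $0$.

*Step 1: polynomial corrections.* Given a smooth pair and a point $z$, add to it $(V,\psi)$, where $V$ is a homogeneous quadratic in $x-z$ and $\psi$ is the sum of a homogeneous quadratic and a homogeneous cubic. At $z$, this changes $\Delta$ by $\nabla^2\psi$, changes $T$ by $\nabla^3\psi$, and changes $\partial_k\Delta_{ij}$ by

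$$\partial_{ijk}\psi-(\Pi\,\partial_{jk}V)_i-(\Pi\,\partial_{ik}V)_j .$$

The formula for Christoffel symbols inverts this linear system. Hence $(\Delta,\nabla\Delta,T)(z)$ can be cancelled by a correction whose coefficients are comparable to it.

Let $\pi_*$ be the correction of $p^\circ$ at $0$. For the dyadic cubes $Q\subset P$ of side $\ell_k$, $k\ge k_0$, define $\pi_Q$ recursively. It is $\pi_{\hat Q}$ plus the correction of $p^\circ+\pi_{\hat Q}$ at the center of $Q$. Here $\hat Q$ is the parent of $Q$, and $\pi_{\hat Q}=\pi_*$ when $k=k_0$.

As long as the coefficients stay near those of $\pi_*$, the tensors $\nabla^2\Delta$, $\nabla T$ and $\Pi^{-1}$ are uniformly bounded. The pair $p^\circ+\pi_{\hat Q}$ then satisfies, on $Q$,

$$|\Delta|\lesssim\ell_k^2,\qquad |\nabla\Delta|+|T|\lesssim\ell_k.\tag{2}$$

Consequently $(V_Q,\psi_Q)=\pi_Q-\pi_{\hat Q}$ satisfies $|\nabla^jV_Q|\lesssim\ell_k^{3-j}$ and $|\nabla^j\psi_Q|\lesssim\ell_k^{4-j}$ on $Q$. The coefficients move by $O(\delta)$ in total, so (2) holds at all levels.

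*Step 2: gluing.* Take $\chi_Q\in C_c^\infty(\operatorname{int}Q)$ equal to $1$ at distance at least $\kappa_k\ell_k$ from $\partial Q$, with $|\nabla^j\chi_Q|\lesssim(\kappa_k\ell_k)^{-j}$. Define

$$p^1=p^\circ+\pi_*+\sum_Q\chi_Q\,(V_Q,\psi_Q).$$

The series converges in $C^2\times C^3$.

Call $x$ *$k$-interior* if all its coordinates are farther than $\kappa_k\ell_k$ from $\ell_k\mathbb Z$. Suppose that $k\ge k_0$ is the first level at which $x$ is not interior. Near $x$, the terms of lower level telescope to $\pi_{\hat Q}$ for a cube $Q\ni x$ of side $\ell_k$. By (2) and the bounds on the remaining terms,

$$|\Delta^1(x)|\le C_1\ell_k^2\kappa_k^{-2}.\tag{3}$$

If $x$ is interior at every level, the sum telescopes at every level, and (2) gives $\Delta^1(x)=0$ and $T^1(x)=0$.

*Step 3: restoring positivity.* Add to the second component of $p^1$ the function

$$\frac{2C_1}{c_d}\sum_{k\ge k_0}\ell_k^4\kappa_k^{-3}\,U_{\kappa_k}(x/\ell_k),$$

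and call the result $p^2$. Let $E'$ be the set of $x\in P$ with $N_{\kappa_k}(x/\ell_k)=0$ for all $k\ge k_0$. It is compact, and

$$|P\setminus E'|\le4d|P|\sum_{k\ge k_0}\kappa_k=o(|P|).$$

If $x$ is not $k$-interior, then $N_{\kappa_k}(x/\ell_k)\ge1$. Thus (3) and Lemma 3.3 give $\Delta^2\succ0$ on $P\setminus E'$. On $E'$ the added Hessian vanishes, and so does its derivative, because it is positive semidefinite everywhere. Hence $\Delta^2=0$ and $T^2=0$ on $E'$.

The modulus of continuity of the second and third derivatives, respectively, of the two components of $p^2$ is at most a constant times

$$r+\sum_k\min\{\ell_k\kappa_k^{-5},\,r\kappa_k^{-6}\}\lesssim\varpi(r).$$

Finally, write $p^2-p^\circ=(\tilde V,\tilde\psi)$. As $k_0\to\infty$, uniformly on $P$,

$$|\nabla^j\tilde V|=o(\delta^{1-j})\quad(j\le1),\qquad |\nabla^j\tilde\psi|=o(\delta^{2-j})\quad(j\le2).\tag{4}$$

*Step 4: localization.* Let $\beta$ be smooth and nondecreasing on $[0,\infty)$, zero exactly on $[0,1/4]$, and equal to $1$ on $[1/2,\infty)$. Let $\Upsilon$ be the radial function with radial derivative $r\beta(r/\delta)$ that equals $|x|^2/2$ for $|x|\ge\delta/2$. Then $\beta(|x|/\delta)I\preceq\nabla^2\Upsilon\preceq CI$.

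Take a standard cutoff $\chi\in C_c^\infty(B(0,\delta))$ equal to $1$ on $B(0,\delta/2)$, and consider the pair

$$p^\circ+(\chi\tilde V,\ \Upsilon+\chi\tilde\psi).$$

It agrees with $(H,\phi)$ outside $\operatorname{supp}\chi$. Its defect is $\Delta^2+\nabla^2\Upsilon$ on $B(0,\delta/2)$, and by (4) it is $I+o(1)$ on the rest of $P$. All assertions hold with $E=E'\cap\bar B(0,\delta/4)$, whose points are good by Lemma 3.2. $\square$

*Proof of Theorem 3.1.* The convex set $\Theta$ has a smooth exhaustion function with positive definite Hessian. Composing it with a rapidly increasing convex function gives $\phi_0$ with $\nabla^2\phi_0\succ g$. Put $H_0=\mathrm{id}$ and $E_0=\emptyset$.

We construct pairs $(H_n,\phi_n)$ on $\Theta$ and increasing compact sets $E_n$ of good points, with $\Delta_n=0$ on $E_n$ and $\Delta_n\succ0$ on $O_n=\Theta\setminus E_n$. They will satisfy

$$|H_{n+1}-H_n|+|\phi_{n+1}-\phi_n|+|\nabla\phi_{n+1}-\nabla\phi_n|\le2^{-n-2}\min\{1,\operatorname{dist}(x,\partial\Theta),\operatorname{dist}(x,E_n)^4\},\tag{5}$$

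and, for $n\ge1$,

$$\operatorname{tr}h_n^{-1}\Delta_n\le4^{-n},\qquad DH_{n+1}=DH_nJ_n,\qquad |J_n^{\pm1}-I|_{h_n}\lesssim2^{-n}.\tag{6}$$

Given $(H_n,\phi_n)$, approximate it on $O_n$ by a smooth pair in the fine $C^1\times C^2$ topology. Then apply Lemma 2.1 on $O_n$, with $\epsilon$ small enough to leave room in (5) and (6). Leave the pair unchanged on $E_n$.

The result is again of class $C^1\times C^2$ on $\Theta$. Indeed, $\Delta_n(x)\to0$ as $x\to E_n$. The changes in $DH$ and in $\nabla^2\phi=h+\Delta$ therefore tend to zero there, while the changes in $H$, $\phi$ and $\nabla\phi$ are $O(\operatorname{dist}(x,E_n)^4)$.

Next let $\mathfrak m=e^{-|x|}dx$. The parallelepipeds of Lemma 3.4 form a Vitali cover of $O_n$, since they have a fixed shape at each point. Choose finitely many disjoint, sufficiently small ones that cover half of $\mathfrak m(O_n)$. Apply the lemma in each, and add the resulting sets $E$ to $E_n$. This defines the next pair and $E_{n+1}$, with

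$$\mathfrak m(O_{n+1})\le(1-c_d'/4)\,\mathfrak m(O_n).$$

Bound (5) implies that all later changes affect $D_\phi(y,z)-c(H(y),H(z))$ by $O(r^4)$ on $B(x,r)$ when $x\in E_n$. Points of $E_n$ thus remain good, at every later step and in the limit.

By (6), $DH_{n+1}DH_n^{-1}$ and its inverse are within $O(2^{-n})$ of $I$ in the norm of $g(H_n(x))$. This norm is locally uniformly equivalent to the Euclidean one. Hence $H_n$ converges locally in $C^1$ to a map $H$ with invertible derivative. Likewise $\phi_n$ converges locally in $C^2$ to $\phi$, and $\nabla^2\phi=H^*g$.

By (5), $H$ is a proper map of $\Theta$ into itself. A proper local diffeomorphism of a simply connected domain is a diffeomorphism. Almost every point lies in $\bigcup_nE_n$, and $F=H^{-1}$ is locally bi-Lipschitz, so both assertions follow. $\square$

### 3.2 Optimality of the Order

**Theorem 3.5** (Fourth order forces flatness). *Let $c$ be a smooth divergence, and let $R$ be the curvature of its connection. Let $F$ be $C^1$ with invertible derivative, and let $\phi$ be $C^1$ on a neighborhood of its image. Put*

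$$e(\theta,\theta')=D_\phi(F(\theta),F(\theta'))-c(\theta,\theta').$$

1. *$R=0$ at almost every $\theta$ for which $e(\theta,\theta')=O(|\theta-\theta'|^4)$ as $\theta'\to\theta$.*
2. *If, for some $\beta>3$, every $\theta$ satisfies $e(\theta,\theta')=O(|\theta-\theta'|^\beta)$ as $\theta'\to\theta$, then $R\equiv0$.*

*Proof.* We work in a small ball, and may assume $3<\beta\le4$. Let $G=\nabla\phi\circ F$ and $M=DF^{-\top}g$. Let $E_j$ be the closed set of points $x$ such that $|e(x,y)|\le j|x-y|^\beta$ whenever $|x-y|<1/j$.

Suppose that $x\in E_j$ is a density point of $E_j$. For small $r$, choose $x_1,\dots,x_d\in E_j$ with $x_i-x=re_i+o(r)$. For a kernel $k$, consider the cross-difference

$$k(x_i,y)-k(x,y)-k(x_i,x)+k(x,x),\qquad |y-x|\le r .$$

For the Bregman kernel it equals $-\langle F(x_i)-F(x),G(y)-G(x)\rangle$. For $c$, with $a=x_i-x$, $b=y-x$ and summation over repeated indices, it equals

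$$\big(c_{l,k}a^l+\tfrac12c_{lm,k}a^la^m\big)\big(b^k+\tfrac12\Gamma^k(x)[b]\big)+O(r^4).$$

The two differ by $O(r^\beta)$. Solving these $d$ equations gives

$$G(y)-G(x)=M_r\big(b+\tfrac12\Gamma(x)[b]\big)+O(r^{\beta-1})$$

for matrices $M_r\to M(x)$. Comparing the radii $r$ and $2r$ yields $|M_r-M_{2r}|\lesssim r^{\beta-2}$. Summing dyadically,

$$G(y)=G(x)+M(x)\big(b+\tfrac12\Gamma(x)[b]\big)+O(|b|^{\beta-1}).\tag{7}$$

Let $A_j$ be the closed set of $x$ at which (7) holds with constant $j$ for $|b|<1/j$.

Take $\beta=4$. The Whitney extension theorem (Stein, 1970, Chapter VI) gives $\tilde G\in C^{2,1}$ whose $2$-jets on $A_j$ are those in (7). The Lipschitz functions $\partial_{kl}\tilde G-\Gamma^m_{kl}\partial_m\tilde G$ vanish on $A_j$, so their derivatives vanish almost everywhere on $A_j$. Symmetry of the third derivatives then gives $D\tilde G\,R=0$ almost everywhere on $A_j$. Since $D\tilde G=M$ is invertible there, the first assertion follows.

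For the second, Baire's theorem shows that every ball contains a ball inside some $E_j$. There (7) holds at every point, so a smaller ball lies inside some $A_{j'}$. On that ball $G$ is $C^2$ and solves $\partial_{kl}G=\Gamma^m_{kl}\partial_mG$. Hence $G$ is smooth and $R=0$ there. Thus $R$ vanishes on a dense set, and so everywhere. $\square$

**Remark 2.** For the model $N(\mu(\theta),I_3)$, with $\mu$ a parametrized piece of a sphere, the connection of the KL divergence is that of the sphere. In this case no $(F,\phi)$ achieves $O(r^4)$ on a set of positive measure. We do not claim that the exponent $8$ in Theorem 3.1 is optimal.

### 3.3 Regularity of the Coordinates

Theorem 3.1 gives no quantitative control of $DF$. When only the metric is to be matched, a different construction gives almost two derivatives.

**Theorem 3.6** (Almost two derivatives). *Let $g$ be a smooth metric on $\Theta$, and let $K\subset\Theta$ be compact. There are a bi-Lipschitz $C^1$ diffeomorphism $F$ of $\mathbb R^d$ and a function $\phi\in C^2(\mathbb R^d)$, with Hessian bounded between two positive multiples of $I$, such that $F^*\nabla^2\phi=g$ near $K$. Moreover, for every $s\in(0,1)$ there is $\Lambda_s\in L^1_{\rm loc}$ with*

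$$|DF(\theta)-DF(\theta')|\le\Lambda_s(\theta)\,|\theta-\theta'|^s\qquad\text{for all }\theta,\theta'.\tag{8}$$

*In particular, $F\in W^{1+s,1}_{\rm loc}$ for all $s<1$.*

Extend $g$ from a neighborhood of $K$ to a smooth periodic metric on $\mathbb R^d$. In this subsection, pairs take values in $\mathbb R^d$ and are smooth, with $H-\mathrm{id}$ and $\nabla^2\phi$ periodic. Local modifications are repeated periodically.

The key step concentrates the oscillation in thin sheets. Increasing the frequency by a factor $t$ outside the sheets then reduces the defect by $t^2$. The sheets themselves cost little in $W^{s,1}$, because $s<1$.

**Lemma 3.7.** *Fix $L\ge1$, $s\in(0,1)$ and a unit vector $\xi$. For each $M\ge1$ and each integer $t\ge2$, there are constants $M'$, $\rho_*>0$ and a $1$-periodic, $1$-Lipschitz function $m:\mathbb R\to(0,1]$ with $\int_0^1m^{-s}\lesssim1$, such that the following holds.*

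*Let $B$ be a ball of radius $\ell\le\rho\le\rho_*$, and let $a\in C_c^\infty(B)$. Suppose that on $2B$*

$$|DH^{\pm1}|\le L,\qquad |\nabla^jDH|\le M\rho\ell^{-j}\ \ (j=1,2),\qquad |\nabla^ja|\lesssim\rho\ell^{-j}\ \ (j\le2).$$

*Put $\nu(x)=t/\big(\ell\,m(t\xi\cdot x/\ell)\big)$. Then there are smooth $V,\psi$ supported in $2B$ such that the defect $\Delta'$ of $(H+V,\phi+\psi)$ satisfies*

$$|\nabla^j(\Delta'-\Delta+a^2\xi\otimes\xi)|\lesssim\rho^2t^{-2}\nu^j\qquad(j=0,1,2),\tag{9}$$

*and*

$$|\nabla^jDV|\lesssim\rho t^{-1}\nu^j\quad(j=1,2),\qquad |\nabla^jV|\le M'\rho\ell^{1-j}\quad(j\le3).\tag{10}$$

*The implied constants do not depend on $t,M,\rho,\ell$.*

*Proof.* Rescale so that $\ell=1$. Since originally $\ell\le\rho$, the derivatives of $g$ of positive order are now $O(\rho)$.

*The profile.* We choose, in this order, small numbers $\tau\le\min(t^{-2},M^{-2})$ and $w$, and then $\rho_*$. Put $b=\tau/t$ and $\lambda=t/b$.

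Take a nonzero $C^1$ piecewise quadratic function with four knots and compact support in $(0,1)$. Mollify it at scale $w$, and normalize the result $p$ by $\int p''^2=1$. Let $f$ be $1$-periodic, with

$$f(y)=\tau^{-1/2}b^2\sum_{i=0}^{t-1}p(y/b-i)\qquad(0\le y\le1).$$

Then $\int_0^1f''^2=1$. Also $f'''=0$ outside a periodic set $Z$ consisting of $4t$ intervals per period, each of length $O(wb)$.

Define $m=wb\tau+\operatorname{dist}(\cdot,Z)$. Then

$$\int_0^1m^{-s}\lesssim1+tb^{1-s}+\tau w\,(wb\tau)^{-s}\lesssim1,$$

provided that first $\tau$ and then $w$ is small enough.

Write $X=\mathcal O(A)$ if $|\nabla^jX|\lesssim A\nu^j$ for $j=0,1,2$. This notation respects products. We evaluate $f$ and its derivatives at $y=t\xi\cdot x$. Everywhere $\nu\ge t$, and on the support of $f(y)$ we have $\nu\gtrsim\lambda$. Using $m=wb\tau$ on $Z$, we obtain

$$f^{(i)}=\mathcal O(\tau^{-1/2}b^{2-i})\quad(i\le2),\qquad |\nabla^j[f''(y)]|\lesssim\tau^{1/2}\nu^j\quad(j=1,2).\tag{11}$$

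Let $Q$ be the periodic function of mean zero with $Q''=f''^2-1$. Then $|Q|+|Q'|\lesssim1$. Since $t^2/\tau\le\lambda^2$, we have $Q(y)=\mathcal O(1)$.

*The perturbation.* Let $\bar a$ be the mollification of $a$ at scale $1/t$ by an even kernel. Then $a^2-\bar a^2=\mathcal O(\rho^2t^{-2})$, and $\bar a,\nabla\bar a,\nabla^2\bar a=\mathcal O(\rho)$.

Let $\bar\Pi$ be the mollification of $\Pi$ at scale $1/\lambda$, and let $h_0,\Pi_0$ be the values of $h,\Pi$ at the center of $B$. Define

$$v=\frac{\bar a\,f(y)}{t^2|\xi|_{h_0}},\qquad z=\frac{2Q(y)\nabla(\bar a^2)-\nabla(\bar a^2Q(y))}{2t^2},$$

$$V=\bar\Pi^{-1}\nabla v+\Pi_0^{-1}z,\qquad \psi=2v .$$

Direct differentiation gives

$$2\operatorname{sym}\nabla z=-\bar a^2Q''\,\xi\otimes\xi+t^{-2}Q\,\nabla^2(\bar a^2).\tag{12}$$

With $A=\rho\tau^{-1/2}$, (11) gives

$$\nabla v=\mathcal O(A/\lambda),\qquad \nabla^2v=\frac{\bar af''}{|\xi|_{h_0}}\,\xi\otimes\xi+\mathcal O(A/\lambda).$$

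Our choice of parameters ensures that

$$A^2/\lambda=\rho^2t^{-2},\qquad M\rho A/\lambda\le\rho^2t^{-2}.$$

*The errors.* A term whose $C^2$ norm is at most $C(t,M,\tau,w)\rho^3$ is $\mathcal O(\rho^2t^{-2})$ once $\rho_*$ is small. We absorb such terms without further comment.

On the support of $f(y)$ we have $\Pi-\bar\Pi=\mathcal O(M\rho/\lambda)$ and $\nabla\bar\Pi=\mathcal O(M\rho)$. Hence

$$\Pi\,DV=\nabla^2v+\nabla z+\mathcal O(\rho^2t^{-2}).$$

The identity $\Pi^{-\top}g(H)\Pi^{-1}=h^{-1}$ gives

$$DV^\top g(H)DV=\bar a^2f''^2\,\xi\otimes\xi+\mathcal O(\rho^2t^{-2}).$$

Since the derivatives of $g$ are $O(\rho)$, we also have $g(H+V)-g(H)=\mathcal O(\rho^2t^{-2})$. Combining these three estimates with (12),

$$(H+V)^*g-h=2\nabla^2v+\bar a^2\,\xi\otimes\xi+\mathcal O(\rho^2t^{-2}).$$

This proves (9).

Finally,

$$DV=\frac{\bar af''}{|\xi|_{h_0}}\,\bar\Pi^{-1}\xi\otimes\xi+\mathcal O(\rho/t).$$

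Differentiate the first term once or twice. If all derivatives fall on $f''$, we use the second bound in (11) and $\tau^{1/2}\le1/t$. Otherwise we gain a factor $1/\lambda$, and $A/\lambda\le\rho/t$. This proves the first part of (10). The second part is immediate from the definitions, with $M'$ depending on $t,M,\tau,w$. $\square$

*Proof of Theorem 3.6.* We use a standard decomposition (Nash, 1954; Conti et al., 2012). There are $c_0>0$, finitely many unit vectors $\xi_i$ and linear forms $L_i$ such that

$$X=\sum_iL_i(X)\,\xi_i\otimes\xi_i,\qquad L_i(X)\ge c_0,$$

for all symmetric $X$ with $|X-I|\le2c_0$.

Let $\rho>0$ be a constant and $\ell$ a periodic, $\frac1{10}$-Lipschitz function with values in $(0,\rho]$. Call a pair *$(\rho,\ell)$-adapted* if

$$|\nabla^jDH|\le\rho\ell^{-j}\quad(j=1,2),\qquad |\nabla^j(\Delta-\rho^2I)|\le c_0\rho^2\ell^{-j}\quad(j=0,1,2).$$

*Initialization.* The proof of Lemma 2.1 can be carried out periodically. Apply it to $H=\mathrm{id}$ and a large multiple of $|x|^2$. We obtain pairs with arbitrarily small defect and $|DH^{\pm1}|\le L/2$, where $L$ does not depend on the size of the defect. Add $\rho_0^2|x|^2/2$ to $\phi$. For any small $\rho_0$, this gives a $(\rho_0,\ell_0)$-adapted pair, with $\ell_0$ a sufficiently small constant.

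*One stage.* Fix $s<1$, and consider a $(\rho,\ell)$-adapted pair with $|DH^{\pm1}|\le3L/4$. Cover the torus by finitely many balls $B_\iota=B(x_\iota,\ell(x_\iota))$ such that the balls $\frac12B_\iota$ still cover, and the balls $3B_\iota$ split into a number of disjoint families depending only on $d$. Take $\chi_\iota\in C_c^\infty(B_\iota)$ with $\sum\chi_\iota^2=1$ and $|\nabla^j\chi_\iota|\lesssim\ell^{-j}$.

Put $\rho'=C_0\rho/t$, where $C_0$ is fixed below and $t$ is large. Then

$$\Delta-\rho'^2I=\sum_{\iota,i}a_{\iota i}^2\,\xi_i\otimes\xi_i,\qquad a_{\iota i}=\chi_\iota\,L_i(\Delta-\rho'^2I)^{1/2}.$$

Apply Lemma 3.7 to one family of balls and one direction at a time. There are boundedly many rounds. The constant $M$ grows from round to round, but the implied constants in (9) and (10) do not depend on it.

Let $\nu_{\iota i}$ be the frequency functions used, and set

$$\ell'(x)=\frac1{20}\min\Big\{\frac{\ell(x)}t,\ \min_{\iota,i}\Big(\frac1{\nu_{\iota i}(x)}+\operatorname{dist}(x,2B_\iota)\Big)\Big\}.$$

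This function is $\frac1{10}$-Lipschitz and at most $\rho'$. By (9) and (10), the new pair is $(\rho',\ell')$-adapted if $C_0$ is large enough, independently of $t$.

If $x\notin3B_\iota$, then $\operatorname{dist}(x,2B_\iota)\gtrsim\ell(x)$. Thus for $0<\sigma\le s$,

$$(\ell')^{-\sigma}\lesssim(t/\ell)^\sigma+\sum_{\iota,i}1_{3B_\iota}\nu_{\iota i}^\sigma .$$

Integrating over a period and using $\int_0^1m^{-s}\lesssim1$, we get

$$\rho'\int(\ell')^{-\sigma}\le Ct^{s-1}\rho\int\ell^{-\sigma}.$$

Now fix $t=t(s)$ large. We have found constants $M(s)$ and $\rho_*(s)$ such that, if $\rho\le\rho_*(s)$, one stage gives

$$\rho'\le\frac\rho2,\qquad \rho'\int(\ell')^{-\sigma}\le\frac\rho2\int\ell^{-\sigma}\quad(\sigma\le s),\tag{13}$$

$$|H'-H|\le M(s)\rho,\qquad |\nabla^j(DH'-DH)|\le M(s)\rho\ell^{-j}\quad(j=0,1).\tag{14}$$

*Iteration.* Choose $s_n\uparrow1$ so slowly that $M(s_n)\le2^{n/2}M(s_0)$ and $\rho_*(s_n)\ge2^{-n}\rho_*(s_0)$. Start with $\rho_0$ small, and use $s_n$ at stage $n$.

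By (13) and (14), $H_n$ converges in $C^1$ and $|DH_n^{\pm1}|\le3L/4$ throughout. The Hessians $\nabla^2\phi_n=h_n+\Delta_n$ converge uniformly. After normalizing $\phi_n$ by affine functions, the limit satisfies $\nabla^2\phi=H^*g$. Since $H-\mathrm{id}$ is periodic, $H$ is a bi-Lipschitz diffeomorphism.

For $|x-y|\le\ell_n(x)$ use (14) with $j=1$, and otherwise use it with $j=0$. Summing over $n$ gives, for each $s<1$,

$$|DH(x)-DH(y)|\lesssim\Big(1+\sum_nM(s_n)\rho_n\ell_n(x)^{-s}\Big)|x-y|^s .$$

Once $s_n\ge s$, the quantity $\rho_n\int\ell_n^{-s}$ is halved at each stage. The factor in parentheses is therefore locally integrable. Passing to $F=H^{-1}$ proves (8). Finally, (8) implies $DF\in W^{s',1}_{\rm loc}$ for $s'<s$. $\square$

### 3.4 Optimality of the Regularity

Amari and Armstrong (2014) show that the Pontryagin forms of a smooth Hessian metric vanish. We show that one derivative of $DF$, in a weak sense, is enough for this. The blow-up argument is analogous to that of Müller (1990) for the Jacobian determinant. The weak form of the Gauss equation is the one used by Lewicka and Pakzad (2017).

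**Theorem 3.8.** *Let $g$ be smooth, with Riemann curvature $R$. Suppose that $F^*\nabla^2\phi=g$, where $F$ is $C^1$ and $\phi$ is $C^2$. Then the Pontryagin form $\operatorname{tr}(R\wedge R)$ vanishes at every point where $DF$ is differentiable, and on every open set where $DF$ has bounded variation.*

*Proof.* Let $G=\nabla\phi\circ F$. Then $DF^\top DG=g$, so $DG$ is as regular as $DF$. Put $\Phi=(F,G)$, and give $\mathbb R^{2d}$ the bilinear form $\langle\!\langle(a,b),(a',b')\rangle\!\rangle=\frac12(a\cdot b'+a'\cdot b)$. Then $g_{ij}=\langle\!\langle\partial_i\Phi,\partial_j\Phi\rangle\!\rangle$.

Let $\mathsf B=(\mathsf B^F,\mathsf B^G)$ be the symmetric second derivative of $\Phi$ at a point $\theta$. In the case of bounded variation, $\mathsf B$ is the density of the absolutely continuous part of the distributional Hessian. In that case, for a fixed pair of independent vectors $X,Y$ and almost every $\theta$,

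$$D\Phi(\theta+z)=D\Phi(\theta)+\mathsf Bz+o(r)\tag{15}$$

in mean square over the disc $\{z=z_1X+z_2Y:\ z_1^2+z_2^2<r^2\}$. Indeed, almost every planar slice has bounded variation, and such functions on $\mathbb R^2$ are $L^2$-differentiable almost everywhere (Evans and Gariepy, 2015, Theorem 6.1). Their derivatives agree almost everywhere with the classical derivatives along lines, which are given by $\mathsf B$ (Ambrosio et al., 2000, Section 3.11). So for almost every $\theta$, (15) holds for a countable dense set of pairs $X,Y$. In the differentiable case, it holds for all pairs.

On such a plane, let $u$ be $\Phi$ minus its affine approximation at $\theta$. The restriction of $g$ is the sum of a constant, a symmetric gradient and $\langle\!\langle\partial_iu,\partial_ju\rangle\!\rangle$. The operator

$$\mathcal Lk=2\partial_{12}k_{12}-\partial_{22}k_{11}-\partial_{11}k_{22}$$

annihilates the first two terms. Test against a mollifier of radius $r$, and let $r\to0$ using (15). We obtain

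$$\tfrac12\mathcal Lg(\theta)=\langle\!\langle\mathsf B_{XX},\mathsf B_{YY}\rangle\!\rangle-\langle\!\langle\mathsf B_{XY},\mathsf B_{XY}\rangle\!\rangle.\tag{16}$$

Let $\Gamma$ now be the Levi-Civita connection of $g$, and write $\mathsf B^F=DF(\Gamma+A)$ and $\mathsf B^G=DG(\Gamma+A')$. Differentiating $DF^\top DG=g$ gives

$$g(A_XY,W)+g(Y,A'_XW)=0.$$

Since $A_XY$ and $A'_XY$ are symmetric in $X,Y$, it follows that $A'=-A$ and that $g(A_XY,W)$ is totally symmetric. Hence

$$\langle\!\langle\mathsf B_{XY},\mathsf B_{X'Y'}\rangle\!\rangle=g(\Gamma_XY,\Gamma_{X'}Y')-g(A_XY,A_{X'}Y').$$

The coordinate formula for curvature reads

$$g(R(X,Y)Y,X)=\tfrac12\mathcal Lg-g(\Gamma_XX,\Gamma_YY)+g(\Gamma_XY,\Gamma_XY).$$

Together with (16), it shows that $R(X,Y)$ and $-[A_X,A_Y]$ have the same sectional curvatures. They are therefore equal, so

$$\operatorname{tr}(R\wedge R)=\operatorname{tr}(A\wedge A\wedge A\wedge A).$$

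The right side vanishes, because a cyclic permutation of four factors is odd. In the case of bounded variation, continuity extends the conclusion to the whole open set. $\square$

**Example 1** (Simple linear regression). Let $U\sim N(m,1)$ and $V\mid U\sim N(a+bU,\sigma^2)$, with $(m,a,b,\sigma)$ unknown. The Fisher metric is

$$g=dm^2+\sigma^{-2}\big((da+m\,db)^2+db^2+2\,d\sigma^2\big).$$

With $k=1/\sqrt2$, an orthonormal frame is

$$e_1=\partial_m,\qquad e_2=\sigma(\partial_b-m\partial_a),\qquad e_3=-\sigma\partial_a,\qquad e_4=k\sigma\partial_\sigma.$$

The nonzero brackets are $[e_1,e_2]=e_3$, $[e_4,e_2]=ke_2$ and $[e_4,e_3]=ke_3$. Let $J_{ij}$ be the skew map sending $e_i$ to $e_j$ and $e_j$ to $-e_i$. Koszul's formula gives the connection matrices

$$\omega_1=\tfrac12J_{23},\qquad \omega_2=-\tfrac12J_{13}+kJ_{24},\qquad \omega_3=-\tfrac12J_{12}+kJ_{34},\qquad \omega_4=0 .$$

Consequently,

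$$R_{12}=\tfrac34J_{12}-\tfrac k2J_{34},\quad R_{13}=-\tfrac14J_{13}-\tfrac k2J_{24},\quad R_{14}=0,\quad R_{24}=k\omega_2,\quad R_{34}=k\omega_3,$$

and

$$\operatorname{tr}(R_{12}R_{34}-R_{13}R_{24}+R_{14}R_{23})=k\neq0 .$$

The Pontryagin form thus vanishes nowhere. Every solution $F$ in Theorem 3.6 has a derivative that is nowhere differentiable in the interior of $K$, and $F$ is not in $W^{2,1}$ on any open subset of $K$. Adjoining independent normal observations with unknown means gives the same conclusion in every dimension $d\ge4$.

## 4 Applications

### 4.1 Variance Stabilization

Consider a model $\{\mathbb P_\theta\}_{\theta\in\Theta}$ whose KL divergence is a smooth divergence with metric the Fisher information $\mathcal I$. Let $\hat\theta_n$ be an estimator with $\sqrt n(\hat\theta_n-\theta)\xrightarrow{d}N(0,\mathcal I(\theta)^{-1})$ under each $\mathbb P_\theta$. Write

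$$\mathcal S_n(\theta)=2nD_\phi(F(\theta),F(\hat\theta_n)).$$

**Corollary 4.1.**

1. *With $(F,\phi)$ from Theorem 3.1, $\mathcal S_n(\theta)\xrightarrow{d}\chi^2_d$ for every $\theta$. For almost every $\theta$,*

$$\mathcal S_n(\theta)=2n\,KL(\mathbb P_\theta\|\mathbb P_{\hat\theta_n})+O_{\mathbb P}(n^{-1}\log^8n).$$

2. *Let $K\subset\Theta$ be compact, and suppose that $\mathbb E_\theta|\sqrt n(\hat\theta_n-\theta)|^3$ is bounded uniformly in $n$ and $\theta\in K$. With $(F,\phi)$ from Theorem 3.6, for every $s<1$,*

$$\int_K\mathbb E_\theta\big|\mathcal S_n(\theta)-n\,\mathcal I(\theta)[\hat\theta_n-\theta]\big|\,d\theta=O(n^{-s/2}).$$

*Proof.* The identity $F^*\nabla^2\phi=\mathcal I$ gives

$$2D_\phi(F(\theta),F(\theta'))=\mathcal I(\theta)[\theta'-\theta]+o(|\theta'-\theta|^2),$$

and hence the $\chi^2$ limit. The rest of the first assertion is Theorem 3.1 with $r=O_{\mathbb P}(n^{-1/2})$. In the setting of Theorem 3.6, $\nabla^2\phi\circ F=DF^{-\top}gDF^{-1}$ satisfies (8) with $C(1+\Lambda_s)$ in place of $\Lambda_s$. The remainder above is then at most $C(1+\Lambda_s(\theta))|\theta'-\theta|^{2+s}$, and we integrate. $\square$

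Thus every such model has a variance-stabilizing Bregman divergence after reparametrization. The confidence regions $\{\mathcal S_n\le q\}$ are convex in the new parameter $F(\theta)$.

### 4.2 Relaxed Wasserstein Divergence and Smooth Transport Costs

The same construction shows that, for nearby distributions, RW divergence reproduces any smooth nondegenerate transport cost. One example is half of a squared Riemannian distance.

**Corollary 4.2.** *Let $c$ be a smooth divergence, and take $(F,\phi)$ from Theorem 3.1.*

1. *For almost every $\theta$, uniformly over distributions $\mathbb P,\mathbb Q$ supported in $B(\theta,r)$,*

$$W_{D_\phi}(F_\#\mathbb P,F_\#\mathbb Q)=W_c(\mathbb P,\mathbb Q)+O\big(r^4\log^8(1/r)\big).$$

2. *Let $K\subset\Theta$ be compact and convex, and suppose that $c$ is continuous on $K\times K$ and positive off the diagonal. Let $\mathbb P_n\ne\mathbb Q_n$ be distributions on $K$ that converge weakly to a common limit with support $K$. Then*

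$$W_{D_\phi}(F_\#\mathbb P_n,F_\#\mathbb Q_n)\big/W_c(\mathbb P_n,\mathbb Q_n)\to1 .$$

*Proof.* The first assertion follows by integrating the bound of Theorem 3.1 against couplings.

For the second, the ratio of the two costs tends to $1$ uniformly at the diagonal. It therefore suffices to show, for either cost $k$, that the supports of the optimal plans shrink to the diagonal. These plans converge weakly to the diagonal coupling, so every $(z,z)$ with $z\in K$ is a limit of support points.

Let $(x,y)$ be a subsequential limit of support points. Divide the segment from $x$ to $y$ into $j$ equal parts by $z_0,\dots,z_j$. Cyclical monotonicity (Villani, 2008, Theorem 5.10) passes to the limit and gives

$$k(x,y)\le\sum_{i<j}k(z_i,z_{i+1})=O(1/j).$$

Hence $x=y$. $\square$

By Lemma 3.4 of Guo et al. (2018), the RW side is a Euclidean quadratic transport cost between $F_\#\mathbb P$ and $(\nabla\phi\circ F)_\#\mathbb Q$, plus terms that do not depend on the coupling. No additional dimensions are needed.

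## 5 Conclusion

With a $C^1$ change of parameters, the convex function of an RW divergence can be matched to any smooth nondegenerate divergence on a convex open set. We have identified two critical exponents for this problem. The order of approximation available almost everywhere is four, up to a logarithmic factor. When only the metric is matched, the critical order of differentiability in $L^1$ is two, in every dimension $d\ge4$.

These are existence results. The two theorems produce different maps, the constants in Theorem 3.1 are not uniform in $\theta$, and we do not propose either construction as a numerical method. We also leave open the best logarithmic factor, the case of $W^{2,1}$ in dimension three, and the critical differentiability in $L^p$ for $p>1$.
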